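\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lpub}{L^{\mathrm{pub}}}

\begin{document}
\title{The Value of a Coin Flip:\\ Robust Auction Design with Limited Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers one good to $n$ bidders whose private values lie in $[0,1]$, have a common known mean $m$, and may be arbitrarily correlated. Her \emph{loss} is the gap between $m$ and her worst-case expected revenue. The second-price auction with the best random reserve price has loss of order $1/n$. We show that a single coin flip reduces the loss to order $1/n^{2}$. More generally, among dominant-strategy, ex post individually rational mechanisms that roll one fair $K$-sided die, the smallest loss for fixed $K$ and $n\to\infty$ is
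\[
\frac{(1+o(1))\,(1-m)}{K\left(1-(1-1/K)^{1+1/K}\right)^{K}}\cdot\frac{1}{n^{K}}.
\]
For $K\ge2$, attaining this constant requires treating identical bidders differently even before the die is rolled. Loading the die does not improve the order if the mechanism must remain truthful when the roll is public. In that case the best loss is $(1+n/K)^{-(1+o(1))K}$, uniformly in $K$. If the roll can be kept secret, the best fixed $K$-sided die gives a loss of order $n^{-(2^{K}-K)}$.
\end{abstract}

\section{Introduction}

Robustly optimal mechanisms are typically random. A seller who knows little about the distribution of values protects herself by drawing a price from a continuum, so that no single distribution can exploit her choice. Such a draw is harder to commit to and to audit than the flip of a coin. How much randomness does the seller need, and on what should she spend it?

We answer these questions in the model of \citet{che} with identical means. There are $n$ bidders with private values in $[0,1]$. The seller knows that each value has mean $m$, and nothing else about the joint distribution. She cannot guarantee more than $m$, since all values might equal $m$. We call the shortfall of a revenue guarantee from $m$ its \emph{loss}. The best deterministic dominant-strategy auction loses $(1-m)/(n-1)$ when $n$ is large \citep{suzA}. The second-price auction with Che's optimal random reserve loses about $m\ln(1/m)/n$. A continuum of reserve prices thus improves only the constant in front of $1/n$.

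We show that randomness is worth far more, and we determine how much. Consider dominant-strategy, ex post individually rational mechanisms whose only source of randomness is one roll of a fair die with $K$ faces. For fixed $K$ and $n\to\infty$, Theorem~\ref{thm:fair} shows that the smallest loss is
\begin{equation}\label{eq:CK}
(1+o(1))\,\frac{(1-m)\,C_K}{n^{K}},\qquad C_K=\frac{1}{K\left(1-(1-1/K)^{1+1/K}\right)^{K}}.
\end{equation}
Here $C_1=1$, $C_2\approx1.196$ and $C_3\approx4.577$. Each additional face is worth exactly one power of $n$. The mechanisms that attain (\ref{eq:CK}) do not depend on $m$, always sell the good, and remain truthful if the roll is announced before the bidding.

The seller spends her randomness on discrimination. A reserve price threatens the highest bidder with no sale, which is costly when many bidders would pay almost as much. Our mechanisms threaten instead to sell to another high bidder, chosen with the die. This reverses the symmetry that Che finds within his class of mechanisms. No lottery over symmetric deterministic truthful auctions improves on the rate $1/n$. For $K\ge2$, even the requirement that expected revenue be symmetric in the bids raises the constant in (\ref{eq:CK}). Our asymptotically optimal mechanism sorts identical bidders into tiers of geometrically decreasing size.

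We then allow the die to be loaded. If the mechanism must be truthful on every face, the order is still $n^{-K}$, and Theorem~\ref{thm:public} gives the logarithmic asymptotics of the best loss uniformly in $K$. If the roll is secret, so that truthfulness is needed only in expectation, Theorem~\ref{thm:secret} finds the exponent of every fixed die. It can be as large as $2^K-K$. For instance, a die with probabilities $2/9$, $3/9$ and $4/9$ gives order $n^{-5}$, while no public three-sided die does better than order $n^{-3}$.

The closest earlier work is by \citet{che}, \citet{kocyigit} and \citet{suzA}. Che extends the single-buyer solution of \citet{carrasco} and shows that his auction is optimal among \emph{competitive} mechanisms, which never sell to a bidder who is commonly known to have a lower value than another. Ko\c{c}yi\u{g}it et al.\ find the best dominant-strategy mechanism in which only a highest bidder can win. Our randomized mechanisms belong to neither class. \citet{zhang} notes that the optimum in Che's model is unknown even among dominant-strategy mechanisms, and we know of no published mechanism for this model with loss $o(1/n)$. We take from these papers the use of affine lower bounds on revenue.

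\citet{suzA} solves the deterministic problem exactly, so the case $K=1$ of (\ref{eq:CK}) is his. \citet{suzB} obtains a loss of order $n^{-2}$ for the second-price auction when values are independent and identically distributed. Our coin flip gives that order under arbitrary correlation. \citet{bachrach} show that a second-price auction with a random reserve is optimal among all mechanisms if the seller knows the expected \emph{highest} value instead of the means. \citet{wang} studies lotteries over finitely many prices for a single buyer, where there is no choice of winner.

Several ingredients of our mechanisms have antecedents. Pricing the top bidders using the lower bids goes back to \citet{ronen}, and \citet{fu} use random markups. Selling to a bidder who is not the highest helps in other robust problems with independent values; see \citet{abb} and the survey of \citet{hartline}. One step of our construction is a hat-guessing rule, a device that \citet{aggarwal} use to derandomize digital-good auctions. \citet{dd} separate universal truthfulness from truthfulness in expectation under computational limits. Our separation concerns limits on randomness.

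Section~\ref{sec:model} sets out the model. Section~\ref{sec:fair} treats the fair die, beginning with a coin flip example. Section~\ref{sec:loaded} treats loaded dice, and Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

There are $n\ge2$ bidders with quasilinear utility and private values $v\in V=[0,1]^n$. Fix $m\in(0,1)$. Nature chooses from the set $\mathcal P(m)$ of distributions on $V$ under which every $v_i$ has mean $m$. We write $y^+=\max\{y,0\}$ and $\one=(1,\dots,1)$.

A \emph{die} is a vector $w$ of $K$ positive probabilities summing to one. It is \emph{fair} if they all equal $1/K$. A \emph{$w$-mechanism} specifies at most one winner and a vector of payments for each bid profile and each face, measurably in the bids. Let $x_i(v)$ and $t_i(v)$ be bidder $i$'s winning probability and expected payment. The mechanism is \emph{truthful} if it is dominant-strategy incentive compatible and ex post individually rational, in expectation over the die:
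\[
v_ix_i(v)-t_i(v)\ge\max\left\{0,\ v_ix_i(v_i',v_{-i})-t_i(v_i',v_{-i})\right\}\qquad\text{for all }i,\ v,\ v_i'.
\]
It is \emph{universally truthful} if the deterministic auction run on each face is truthful. The roll can then be made public before the bidding.

We use the characterization of \citet{myerson}. A mechanism is truthful if and only if each $x_i$ is nondecreasing in $v_i$ and
\begin{equation}\label{eq:myerson}
t_i(v)=t_i(0,v_{-i})+v_ix_i(v)-\int_0^{v_i}x_i(y,v_{-i})\,dy,\qquad t_i(0,v_{-i})\le0 .
\end{equation}

Let $T=\sum_it_i$. The \emph{loss} of a truthful mechanism is
\[
m-\inf_{F\in\mathcal P(m)}\int_VT\,dF.
\]
It is nonnegative because $T(m\one)\le m$. We study three infima of the loss:
\begin{itemize}
\item $L(w,n)$, over truthful $w$-mechanisms;
\item $L_K(n)$, the same quantity for the fair die with $K$ faces;
\item $\Lpub_K(n)$, over all dice $w$ with $K$ faces and all universally truthful $w$-mechanisms.
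\end{itemize}
Limits are taken as $n\to\infty$ with $m$ fixed. For comparison, Che's auction guarantees the solution $\alpha_n\in(0,m)$ of $m=\alpha_n+\alpha_n\ln(1/\alpha_n)/n$.

Che evaluates a mechanism at its worst equilibrium in undominated strategies, over all private-value information structures. Truth-telling is such an equilibrium, so our lower bounds on the loss hold under his criterion. Our upper bounds hold as well, because truth-telling is the only undominated strategy in each mechanism we construct (Appendix~\ref{app:undominated}).

\section{Robustly Optimal Auctions with a Fair Die}\label{sec:fair}

We first describe the deterministic auctions over which the seller will randomize. We then work through an example and turn to the general solution.

\subsection{Shortlist auctions}\label{sec:shortlist}

Bidders are ranked by bid, with ties broken in favor of the lower-numbered bidder. A \emph{shortlist auction} uses the bids to select a set of \emph{finalists} and a personal reserve for each. A finalist is \emph{eligible} if his bid is at least his reserve. There will always be an eligible finalist. The highest one wins and pays the infimum of the bids with which he would have won. Losers pay nothing.

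Call the auction \emph{stable} if, for each $i$ and $v_{-i}$, the finalists and the reserves are the same at all bids of $i$ that are at least as high as one of his winning bids. In a stable auction a winner who raises his bid still wins, so the auction is truthful. Moreover, each of his winning bids is at least his reserve and at least every other eligible bid. This gives the following property.
\begin{quote}
(P) The price is at least the reserve of each eligible finalist. If two finalists are eligible, it is also at least the lower of their bids.
\end{quote}
For example, the auction is stable if the finalists are the $f$ highest bidders and the reserves depend only on the set of finalists and the $(f+1)$st highest bid.

To bound the loss by $(1-m)\ell$, it suffices to find nonnegative weights $\pi_i$ summing to one such that
\begin{equation}\label{eq:affine}
T(v)\ge1-(1+\ell)\sum_i\pi_i(1-v_i)\qquad\text{for all }v\in V.
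\end{equation}
Indeed, the right side has expectation $m-(1-m)\ell$ under every $F\in\mathcal P(m)$. Each of our mechanisms computes a \emph{base price} $h$ from the bids. When $h=1$ its revenue is $1$, and (\ref{eq:affine}) holds. When $h<1$, we normalize bids and revenue by
\[
d_i=\frac{v_i-h}{1-h},\qquad G=\frac{T(v)-h}{1-h}.
\]
Then (\ref{eq:affine}) is equivalent to
\begin{equation}\label{eq:normalized}
G+\ell\ge(1+\ell)\sum_i\pi_id_i .
\end{equation}
We say that the price $h+(1-h)z$ has \emph{markup} $z$.

\subsection{Coin flip example}\label{sec:coin}

Let $n\ge3$ and $z=2/(n+1)$. The finalists are the two highest bidders, and $h$ is the third-highest bid. Heads favors the lower-numbered finalist and tails favors the other. The favored finalist has reserve $h$, and his rival has a reserve with markup $z$. Both auctions are stable.

Let $d\ge d'\ge0$ be the finalists' normalized bids. By (P), we always have $G\ge0$. We also have $G\ge z/2$ if $d\ge z$, and $G\ge d'$ if $d'\ge z$. Put $\pi_i=1/n$, $\lambda=1/(n-2z)$ and $\ell=n\lambda-1=2z\lambda$. The other bidders have $d_i\le0$, so (\ref{eq:normalized}) follows from
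\[
G\ge\lambda(d-z)+\lambda(d'-z).
\]
This is clear when $d<z$. In the other two cases it follows from $\lambda\le1$ and $\lambda(d-z)\le(1-z)/(n-1)=z/2$. The loss is therefore at most
\[
(1-m)\ell=\frac{4(1-m)}{n^2+n-4}.
\]
For $m=1/2$ and $n=10$ this is about $0.019$, against $0.036$ for Che's auction. For $n=100$ the figures are $0.0002$ and $0.0035$.

When one bidder stands above a crowd, the seller must collect a share of about $1/n$ of his lead to keep up with the average value. A markup of order $1/n$, charged half the time, is enough. Nature can then hide only a lead of order $1/n$, which costs the seller order $1/n^2$.

\subsection{Optimal guarantee with $K$ faces}

More faces allow a ladder of markups, each about $n/K$ times the last. We first show why the ladder limits the guarantee, and then construct a mechanism that reaches the limit. Write
\[
\theta=1-1/K,\qquad A_K=K\left(1-\theta^{1+1/K}\right),\qquad\text{so that}\quad C_K=K^{K-1}/A_K^K .
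\]

\paragraph{Nature's strategy.}
Every guarantee has an affine certificate, although its coefficients may be unequal and even negative.

\begin{lem}\label{lem:dual}
If a truthful mechanism has loss at most $L$, there is $\lambda\in\mathbb R^n$ such that
\begin{equation}\label{eq:dual}
T(v)\ge m-L+\sum_i\lambda_i(v_i-m)\qquad\text{for all }v\in V.
\end{equation}
\end{lem}
\begin{proof}
Let $\check T(u)$ be the infimum of $\int T\,dF$ over finitely supported $F$ with mean vector $u$. This function is convex, and $\check T\le T\le1$. At the interior point $m\one$ it is at least $m-L$. It is therefore finite on $V$ and has a subgradient $\lambda$ at $m\one$.
\end{proof}

Nature starts from a profile in which no value exceeds $m$, and raises the value of one bidder. Revenue can rise above $m$ only through jumps in that bidder's winning probability, whereas the right side of (\ref{eq:dual}) rises steadily. If there are few jumps, there must be slack at the start.

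\begin{lem}\label{lem:ladder}
Let a truthful $w$-mechanism satisfy (\ref{eq:dual}). For $\delta\in[0,m]^n$, put $u=m\one-\delta$ and $\sigma=L+\sum_j\lambda_j^+\delta_j$. Then $T(u)\ge m-\sigma$. If $\lambda_i>0$ and $x_i(\cdot,u_{-i})$ takes at most $N$ values greater than $x_i(u)$, then
\[
\sigma-\delta_ix_i(u)\ge(1-m)\,\lambda_i\left(1+\frac{1-x_i(u)}{N\lambda_i}\right)^{-N},
\]
where the last factor is $1$ when $N=0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:ladder}.
\end{proof}

With a fair die, a bidder who wins on some face has $x_i(u)\ge1/K$ and at most $K-1$ jumps left. If such a bidder has $\lambda_i>0$, then
\begin{equation}\label{eq:rho}
\sigma-\frac{\delta_i}{K}\ \ge\ \rho_i:=(1-m)\,\lambda_i\left(1+\frac1{K\lambda_i}\right)^{-(K-1)}.
\end{equation}
Set $\rho_i=0$ when $\lambda_i\le0$. The seller would like the initial winners to have small $\rho_i$. Nature responds by lowering those bidders' values, but this raises the slack $\sigma$. The next lemma records the trade-off.

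\begin{lem}\label{lem:tradeoff}
If a truthful mechanism with a fair $K$-sided die satisfies (\ref{eq:dual}), then
\[
\sum_i\lambda_i^+\min\left\{s,\ K(s-\rho_i)^+\right\}\ge(s-L)^+\qquad\text{for all }s\in(0,m].
\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:ladder} with $\delta_i=\min\{s,K(s-\rho_i)^+\}$. If the inequality fails, then $\sigma<s$, and so $T(u)>m-s\ge0$. By individual rationality, some bidder $i$ with $\delta_i<s$ wins on some face. For this bidder $\delta_i=K(s-\rho_i)^+$ and $\rho_i>0$, so $\lambda_i>0$. Now (\ref{eq:rho}) gives $\rho_i<s-(s-\rho_i)^+\le\rho_i$, a contradiction.
\end{proof}

Integrating this inequality against $s^{-2-1/K}$ produces the constant $C_K$.

\paragraph{Selection of finalists.}
The seller's mechanism is designed to make Lemma~\ref{lem:tradeoff} nearly tight. Let $K\ge2$. Fix an integer $J\ge0$ and let $n$ be large. Define
\[
\mu_j=\theta^j/K\quad(0\le j<J),\qquad\mu_J=\theta^J,\qquad Z=\sum_{j=0}^J\mu_j\theta^{j/K},\qquad r_j=\frac{K^{K-1}Z^K}{n^K\theta^{j}}.
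\]
The $\mu_j$ sum to one. Before the bidding, the seller divides the bidders into \emph{tiers} $0,\dots,J$ of sizes $n_j=n\mu_j\theta^{j/K}/Z+O(1)$. A bidder $i$ in tier $j$ has weight $\pi_i=\mu_j/n_j$. Thus $\pi_i=\Theta(1/n)$ and
\begin{equation}\label{eq:weights}
K^{K-1}\pi_i^K=(1+o(1))\,r_j .
\end{equation}

The finalists are the $2K$ highest bidders of each tier. Let $b_j$ be the $(2K+1)$st highest bid in tier $j$. The base price is $h=\max_jb_j$, and $H$ is the first tier with $b_H=h$. If $h=1$, every finalist has reserve $1$ on every face. Otherwise, put
\[
\Delta_j=\frac{h-b_j}{1-h},\qquad s=r_0+\sum_{j=0}^J\mu_j\Delta_j .
\]

\begin{lem}\label{lem:tier}
Some tier $D$ satisfies $\max\{\Delta_D,\ r_D+\Delta_D/K\}\le\min\{s,r_J\}$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:tier}.
\end{proof}

Let $D$ be the first such tier. Its finalists will receive the good when no bid stands out.

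\paragraph{Seller's strategy.}
Number the faces $0,\dots,K-1$. Within each tier, assign the $2K$ pairs in $\{0,\dots,K-1\}\times\{0,1\}$ to the finalists in order of bidder number. Call the two entries a finalist's \emph{color} and \emph{label}. Put $\gamma=1+n^{-1/2}$, and define the markups
\[
\tau=n^{1/2-K},\qquad z_{iq}=(\gamma K\pi_i)^{K-q}\quad(q=1,\dots,K).
\]
For large $n$ we have $\tau<z_{i1}<\dots<z_{iK}=1$. A finalist is \emph{active} if $d_i\ge\tau$.

On face $k$, one finalist of color $k$ is the \emph{fallback}. He is chosen as follows.
\begin{enumerate}
\item If no finalist of another color is active, the fallback is the finalist of tier $D$ with color $k$ and label $0$.
\item Otherwise, let $i'$ be the lowest-numbered active finalist of another color. The fallback is the finalist of tier $H$ and color $k$ whose label equals that of $i'$ if the color of $i'$ exceeds $k$, and differs from that of $i'$ if not.
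\end{enumerate}
The fallback's reserve is $b_D$ in the first case and $h$ in the second. The other finalists of color $k$ have reserves with markup $\tau$. A finalist $i$ of color $c\ne k$ has a reserve with markup $z_{ik}$ if $k\ge1$, and with markup $z_{ic}$ if $k=0$. The seller runs the shortlist auction with these reserves.

Each finalist thus meets each of $z_{i1},\dots,z_{i,K-1}$ on some face. The second rule is the hat-guessing step. It ensures that when two or more finalists are active, they are not all fallbacks, so that some face collects a markup of at least $\tau$.

\begin{thm}\label{thm:fair}
For every fixed $K\ge1$ and $m\in(0,1)$,
\[
\lim_{n\to\infty}n^KL_K(n)=(1-m)\,C_K .
\]
The limit is attained by a sequence of universally truthful mechanisms that do not depend on $m$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:fair}.
\end{proof}

These mechanisms discriminate both through the die and through the tiers. Neither kind of asymmetry can be dropped. In a deterministic truthful auction, each bidder wins above a threshold determined by the other bids and loses below it. Call the auction \emph{symmetric} if this threshold is the same symmetric function of the other bids for every bidder.

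\begin{cor}\label{cor:symmetry}
(a) Every lottery over symmetric deterministic truthful auctions has loss at least $m-\alpha_n$, which is of order $1/n$.

(b) Fix $K\ge2$. Every truthful mechanism with a fair $K$-sided die whose revenue $T$ is a symmetric function of the bids has loss at least $(1-o(1))(1-m)K^{K-1}n^{-K}$. Moreover, $K^{K-1}>C_K$.
\end{cor}
\begin{proof}
Part (a) combines a familiar argument about anonymity \citep[compare][]{ashlagi} with Che's worst-case distribution. Suppose that $i$'s threshold is below the highest opposing bid, $v_j$. If $i$ bids $v_j$, then $i$ and $j$ have the same threshold and both win, which is impossible. So only a highest bidder can win. Now give a uniformly chosen bidder a value $Y$ with $\Pr(Y\ge y)=\alpha_n/y$ on $[\alpha_n,1]$, and give all others the value $\alpha_n$. This distribution is in $\mathcal P(m)$. Almost surely only the chosen bidder can win, and no price earns more than $\alpha_n$ from him.

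For (b), we may assume that the loss $L$ is at most $K^{K-1}n^{-K}$. Averaging (\ref{eq:dual}) over permutations makes all $\lambda_i$ equal. Evaluating it at $v=0$ then gives $\lambda_i\ge(1-L/m)/n$. For large $n$ we have $T(m\one)>0$, so some bidder wins at $m\one$. Apply (\ref{eq:rho}) with $\delta=0$, noting that $\rho_i$ increases with $\lambda_i$. Finally, $A_K>K(1-\theta)=1$.
\end{proof}

\section{Loaded Dice}\label{sec:loaded}

Whether the seller gains a power of $n$ from unequal probabilities depends on whether the roll is public. In a universally truthful mechanism, the set of faces on which a bidder wins can only grow with his bid. His ladder is then no longer than with a fair die.

\begin{thm}\label{thm:public}
Fix $m\in(0,1)$. For each fixed $K$ we have $\Lpub_K(n)=\Theta(n^{-K})$. Furthermore,
\[
\lim_{n\to\infty}\ \sup_{K\ge1}\left|\frac{\ln\left(1/\Lpub_K(n)\right)}{K\ln(1+n/K)}-1\right|=0 .
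\]
The upper bounds on the loss use only fair dice.
\end{thm}
\begin{proof}
See Appendix~\ref{app:public}.
\end{proof}

In particular, public dice with $K=K(n)$ faces achieve loss $e^{-n+o(n)}$ if and only if $K/n\to\infty$. Further randomness cannot improve this exponent, as the distributions of \citet{chenyang} show. Take independent values $a+(1-a)Y_i$, where $\Pr(Y_i\ge y)=e^{-n}/y$ on $[e^{-n},1]$. For large $n$ we can choose $a\in[0,m]$ so that the mean $a+(1-a)(n+1)e^{-n}$ equals $m$. The virtual value is $a$ except at the atom at $1$. Myerson's optimal revenue is thus at most $a+(1-a)ne^{-n}\le m-(1-m)e^{-n}$.

With a secret roll, a bidder who raises his bid can be moved to any set of faces with greater total probability. The sets need not be nested. Let $\bar w=\max_kw_k$, and let
\[
\kappa(w)=\#\Big\{\,\sum_{k\in S}w_k\ :\ S\text{ is a set of faces with }\sum_{k\in S}w_k\ge\bar w\,\Big\}
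\]
be the number of distinct event probabilities that are at least $\bar w$.

\begin{thm}\label{thm:secret}
For every fixed die $w$ and $m\in(0,1)$, we have $L(w,n)=\Theta(n^{-\kappa(w)})$. The largest value of $\kappa(w)$ among dice with $K$ faces is $2^K-K$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:secret}.
\end{proof}

The implied constants depend on $w$ and $m$. A fair die has $\kappa=K$, in agreement with Theorem~\ref{thm:fair}. For $w=(2,3,4)/9$, the relevant probabilities are $4/9$, $5/9$, $6/9$, $7/9$ and $1$, so $\kappa=5$.

\section{Conclusion}\label{sec:conclusion}

Under a common mean constraint, the convergence rate of the best dominant-strategy guarantee is governed by the seller's supply of randomness. The rate $1/n$ of the second-price auction is the first step of a hierarchy in which every face of a fair die adds one power of $n$. Each later step requires discrimination among bidders whom the seller has no reason to distinguish.

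Our optimality results are asymptotic, and the lower bounds for finite dice concern dominant-strategy mechanisms only. We have not determined the exact optimum for a given $n$, the best constant for a loaded die, or the corresponding results for unequal means.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:ladder}}\label{app:ladder}
\begin{proof}
The bound $T(u)\ge m-\sigma$ is immediate from (\ref{eq:dual}).

Let $x^0=x_i(u)<x^1<\dots<x^{N'}$, with $N'\le N$, be the values of $x_i(\cdot,u_{-i})$ on $[u_i,1]$. For $q\ge1$ put
\[
a_q=x^q-x^{q-1},\qquad p_q=\inf\{y:x_i(y,u_{-i})\ge x^q\},\qquad z_q=(p_q-m)^+ .
\]
Then $0\le z_1\le\dots\le z_{N'}\le1-m$. Consider $v=(m+d,u_{-i})$ with $0\le d\le1-m$. By (\ref{eq:myerson}) and individual rationality at $u$,
\[
t_i(v)\le(m-\delta_i)x^0+\sum_{q\ge1:\ x^q\le x_i(v)}a_qp_q .
\]
The other bidders together pay at most $m(1-x_i(v))$. Each $q$ in the sum has $z_q\le d$, so
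\[
T(v)\le m-\delta_ix^0+\sum_{q:\ z_q\le d}a_qz_q .
\]
On the other hand, (\ref{eq:dual}) gives $T(v)\ge m-\sigma+\lambda_id$. With $S_0=\sigma-\delta_ix^0$, we obtain
\begin{equation}\label{eq:steps}
\lambda_id\le S_0+\sum_{q:\ z_q\le d}a_qz_q\qquad(0\le d\le1-m).
\end{equation}

Taking $d=0$ shows that $S_0\ge0$. Define $S_q=S_{q-1}+a_qz_q$. We have $\lambda_iz_q\le S_{q-1}$: this is trivial if $z_q=0$, and otherwise follows by letting $d\uparrow z_q$ in (\ref{eq:steps}). Hence $S_q\le(1+a_q/\lambda_i)S_{q-1}$. Taking $d=1-m$ gives
\[
\lambda_i(1-m)\le S_{N'}\le S_0\prod_{q=1}^{N'}\left(1+\frac{a_q}{\lambda_i}\right)\le S_0\left(1+\frac{1-x^0}{N\lambda_i}\right)^N .
\]
The last step is the inequality of arithmetic and geometric means, applied after adding $N-N'$ factors equal to one.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tier}}\label{app:tier}
\begin{proof}
If $s\ge r_J$, take $D=H$, for which $\Delta_H=0$. Otherwise $r_e\le s<r_{e+1}$ for some $e\in\{0,\dots,J-1\}$. A tier $j<e$ has $r_j\le\theta s$, so it qualifies if $\Delta_j\le s$. Tier $e$ has $r_e>\theta s$, so $K(s-r_e)<s$, and it qualifies if $\Delta_e\le K(s-r_e)$. If no tier qualified, we would have
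\[
s-r_0=\sum_j\mu_j\Delta_j>(1-\theta^e)s+\theta^e(s-r_e)=s-r_0,
\]
which is impossible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fair}}\label{app:fair}

We prove the lower bound on the loss first, and then verify the seller's mechanism.

\subsubsection{Nature's problem}
\begin{proof}
Suppose that a truthful mechanism with a fair $K$-sided die has loss at most $L\in(0,1]$. Take $\lambda$ from Lemma~\ref{lem:dual}, and let $\Lambda=\sum_i\lambda_i^+$. Evaluate (\ref{eq:dual}) at the profile with $v_i=1$ if $\lambda_i>0$ and $v_i=m$ otherwise. Since $T\le1$, this gives $\Lambda\le1+1/(1-m)$.

Let $\nu$ be the measure on $(0,\infty)$ with density $\frac1K\left(1+\frac1K\right)s^{-2-1/K}$. For $\rho>0$, direct integration gives
\[
\int(s-\rho)^+d\nu=\rho^{-1/K},\qquad\int(\theta s-\rho)^+d\nu=\theta^{1+1/K}\rho^{-1/K},\qquad\int_m^\infty s\,d\nu\le2m^{-1/K}.
\]
We also have the identity
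\[
\min\{s,K(s-\rho)^+\}=K\left[(s-\rho)^+-(\theta s-\rho)^+\right],
\]
so the integral of its left side is $A_K\rho^{-1/K}$. Integrating Lemma~\ref{lem:tradeoff} over $(0,m]$ therefore yields
\[
L^{-1/K}-2m^{-1/K}\le A_K\sum_{i:\ \lambda_i>0}\lambda_i\rho_i^{-1/K}=\frac{A_K}{(1-m)^{1/K}}\sum_{i:\ \lambda_i>0}\left(\lambda_i+\frac1K\right)^{\theta}.
\]
By concavity, the last sum is at most $n(\Lambda/n+1/K)^\theta=nK^{-\theta}+O(1)$. Hence
\[
L\ge\left(1-O(1/n)\right)\frac{(1-m)K^{K-1}}{A_K^K\,n^K}=\left(1-O(1/n)\right)\frac{(1-m)C_K}{n^K},
\]
where the implied constant depends only on $K$ and $m$.
\end{proof}

\subsubsection{Seller's problem}
\begin{proof}
For $K=1$, the second-price auction satisfies $(n-1)(1-T)\le\sum_i(1-v_i)$. This is (\ref{eq:affine}) with equal weights and $\ell=1/(n-1)$.

Let $K\ge2$. Fix $J$ and $\varepsilon>0$, and put $\ell=(1+\varepsilon)r_0$. We show that the tiered mechanism is universally truthful and satisfies (\ref{eq:affine}) for all large $n$. This suffices, because $Z\to1/A_K$ as $J\to\infty$, and so $n^Kr_0\to C_K$. A diagonal choice of $J$ and $\varepsilon$ then gives the required sequence. Below, implied constants depend only on $K$, $J$ and $\varepsilon$, and never on the bids.

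\medskip\noindent\textbf{Truthfulness.}
Fix a face $k$, a bidder $i$ and $v_{-i}$. At all bids that make $i$ a finalist, the set of finalists and the numbers $b_j$ are the same. So are $h$, $H$, $D$, the colors and the labels. If $h=1$, the reserves are constant over these bids. Otherwise $i$ can affect the reserves only by affecting the choice of fallback. If his color is $k$, that choice ignores his bid. If his color is not $k$, it depends on his bid only through whether he is active. In that case his reserve has markup greater than $\tau$, so he is active at every winning bid and every higher bid. The auction on face $k$ is therefore stable. It is truthful and satisfies (P).

\medskip\noindent\textbf{The inequality to be verified.}
Assume $h<1$. Let $g_k$ be the markup of the price on face $k$, so that $G=\frac1K\sum_kg_k$. Every reserve is at least $b_D$, so
\[
g_k\ge-\Delta_D\ge-r_J\qquad\text{for all }k.
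\]
A bidder of tier $j$ who is not a finalist has $d_i\le-\Delta_j$. Thus (\ref{eq:normalized}) follows from
\begin{equation}\label{eq:goal}
G+\hat s\ge W,\qquad\text{where}\quad\hat s=\ell+\sum_j\mu_j\Big(1-\frac{2K}{n_j}\Big)\Delta_j,\quad W=(1+\ell)\sum_{i\text{ finalist}}\pi_id_i^+ .
\end{equation}
We have $\hat s\ge\varepsilon r_0+(1-O(1/n))s$. Lemma~\ref{lem:tier} and $r_J=O(r_0)$ then give, for large $n$,
\begin{equation}\label{eq:slack}
\hat s\ge\max\{\Delta_D,\ r_D+\Delta_D/K\}+\varepsilon r_0/2 .
\end{equation}

\medskip\noindent\textbf{The fallback rule.}
We claim that if $g_k<\tau$ for all $k$, then at most one finalist is active, and an active finalist belongs to tier $D$.

An active finalist is eligible on the face of his own color. If he were not the fallback there, (P) would give a markup of at least $\tau$. So every active finalist is the fallback on the face of his color. In particular, active finalists have distinct colors. Suppose that there are at least two. Let $i$ and $i'$ be the two lowest-numbered ones, with colors $c<c'$ respectively. On face $c$, the fallback rule looks at $i'$ and selects $i$, so their labels are equal. On face $c'$, it looks at $i$ and selects $i'$, so their labels differ. This is a contradiction. A single active finalist is selected by the first rule, and so belongs to tier $D$. The claim follows.

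\medskip
Let $a$ be the highest finalist, and let $d'$ be the second-highest normalized bid among the finalists. Then $d_a\ge d'\ge0$. There are $2K(J+1)$ finalists, so
\[
W\le(1+\ell)\pi_ad_a+O(d'/n).
\]
Recall that $r_j=\Theta(n^{-K})$, $\tau=n^{1/2-K}$ and $z_{i1}=\Theta(n^{1-K})$. We check (\ref{eq:goal}) in two cases.

\medskip\noindent\textbf{Case (1):} $d_a<z_{a1}$.

Here $W=O(n^{-K})$. If some $g_k\ge\tau$, then $G\ge\tau/K-r_J\ge W$ for large $n$. Otherwise the claim applies.

If no finalist is active, then $W=O(\tau/n)=o(n^{-K})$. By $G\ge-\Delta_D$ and (\ref{eq:slack}), we have $G+\hat s\ge\varepsilon r_0/2\ge W$.

If exactly one finalist is active, he is $a$, and he belongs to tier $D$. On each face other than his color, the fallback has reserve $h$, so $g_k\ge0$. Hence $G\ge-\Delta_D/K$, and (\ref{eq:slack}) gives $G+\hat s\ge r_D+\varepsilon r_0/2$. This suffices because, by (\ref{eq:weights}),
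\[
W\le(1+\ell)\pi_az_{a1}+O(\tau/n)=r_D+o(n^{-K}).
\]

\medskip\noindent\textbf{Case (2):} $z_{aq}\le d_a\le z_{a,q+1}$ for some $q\in\{1,\dots,K-1\}$.

Write $z=z_{aq}$. Then $r_J=O(z/n)$ and $\pi_ad_a\le z/(\gamma K)$. On some face, $a$ is eligible and his reserve has markup $z$. By (P), $G\ge z/K-r_J$. If $d'\le n^{1/4}z$, it follows that
\[
G-W\ge\frac zK\left(1-\frac{1+\ell}{\gamma}\right)-O(n^{-3/4}z).
\]
This is positive for large $n$, since the expression in parentheses is asymptotic to $n^{-1/2}$.

If $d'>n^{1/4}z$, then $d'>\max_iz_{i1}$ for large $n$. On face $1$, the reserve of every finalist $i$ has markup at most $z_{i1}$. The two highest finalists are therefore eligible, and $g_1\ge d'$ by (P). Thus $G\ge d'/K-r_J=(1/K-o(1))d'$, while $W=O(z)+O(d'/n)=o(d')$. This proves (\ref{eq:goal}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:public}}\label{app:public}

Define $\psi_0(\lambda)=\lambda$ and $\psi_N(\lambda)=\lambda\left(1+1/(N\lambda)\right)^{-N}$ for $N\ge1$. Each $\psi_N$ is increasing on $(0,\infty)$. For fixed $N$ and $c>0$, we have $\psi_N(c/n)=\Theta(n^{-N-1})$. The second conclusion of Lemma~\ref{lem:ladder} implies
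\begin{equation}\label{eq:psi}
\sigma\ge(1-m)\,\psi_N(\lambda_i).
\end{equation}

\begin{proof}
Let $E=K\ln(1+n/K)$. This is increasing in $K$, so $E\ge\ln(1+n)$ and $E\ge\min\{K,n\}\ln2$. Fix $\varepsilon\in(0,1)$.

\medskip\noindent\textbf{Lower bound on the loss.}
Put $y=n/(1-\varepsilon)$. We claim that the loss $L$ of any universally truthful mechanism with $K$ faces satisfies
\begin{equation}\label{eq:publow}
L\ge\varepsilon\,m(1-m)\,\psi_{K-1}(1/y).
\end{equation}
This is clear if $L\ge\varepsilon m$. Otherwise take $s\in(L/\varepsilon,m]$, and take $\lambda$ from Lemma~\ref{lem:dual}. Set $\delta_i=0$ if $\lambda_i\ge1/y$, and $\delta_i=s$ otherwise. In Lemma~\ref{lem:ladder} we have $\sigma\le L+(1-\varepsilon)s<s$, so $T(u)>m-s$. Hence some bidder $i$ with $\delta_i=0$ wins on some face. As his bid rises, the set of faces on which he wins can only grow. His winning probability therefore takes at most $K-1$ greater values. By (\ref{eq:psi}), $s>(1-m)\psi_{K-1}(1/y)$. Letting $s\downarrow L/\varepsilon$ proves (\ref{eq:publow}).

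For fixed $K$, (\ref{eq:publow}) and Theorem~\ref{thm:fair} give $\Lpub_K(n)=\Theta(n^{-K})$. For the uniform statement, note that $1+\frac y{K-1}\le\frac K{K-1}\left(1+\frac yK\right)$ when $K\ge2$. Thus, for every $K\ge1$,
\[
\frac1{\psi_{K-1}(1/y)}\le e\,y\left(1+\frac yK\right)^{K-1}\le e\min\{K,y\}\left(1+\frac yK\right)^{K}.
\]
By concavity, $K\ln(1+y/K)\le E/(1-\varepsilon)$. It follows that
\[
\ln\left(1/\Lpub_K(n)\right)\le\frac E{1-\varepsilon}+\ln E+O(1),
\]
with a constant depending only on $\varepsilon$ and $m$. Since $E\to\infty$ uniformly in $K$, this proves one half of the limit.

\medskip\noindent\textbf{Upper bound on the loss.}
Fix an integer $f\ge2$, and let $K\ge2f$ and $n>2f$. Put
\[
\lambda=\frac1{n-1},\qquad p=\left\lfloor\frac{K(1-f\lambda)}f\right\rfloor,\qquad N=(f-1)p,\qquad z_q=\left(1+\frac1{K\lambda}\right)^{q-1-N}
\]
for $q=1,\dots,N+1$. The die is fair. The finalists are the $f$ highest bidders, and $h$ is the next highest bid. Fix $f$ disjoint blocks of $p$ faces, and assign one block to each finalist in order of bidder number. A finalist has reserve $h$ on his own block. On the $N$ faces of the other blocks, his reserves have markups $z_1,\dots,z_N$, in order of face number. On the remaining $K-fp\ge Kf\lambda$ faces, all finalists have reserve $h$. Each of these auctions is stable and sells at a price of at least $h$.

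Let $d\ge d'$ be the two highest normalized bids. We have $z_q/K=\lambda(z_{q+1}-z_q)$ and $z_{N+1}=1$. By (P),
\[
G\ge\frac1K\sum_{q\le N:\ z_q\le d}z_q+f\lambda d'\ge\lambda(d-z_1)+f\lambda d'\ge\lambda\sum_{i\text{ finalist}}d_i-\lambda z_1 .
\]
Let $\ell=\lambda z_1$. Then $(1+\ell)/n\le\lambda$, so (\ref{eq:normalized}) holds with equal weights. The loss is at most $z_1$, and by concavity
\[
\ln(1/z_1)=N\ln\left(1+\frac{n-1}K\right)\ge\left[\Big(1-\frac1f\Big)(1-f\lambda)-\frac fK\right]\Big(1-\frac1n\Big)E .
\]
Choose $f$, and then $K_0$, so that this is at least $(1-\varepsilon)E$ for all $K\ge K_0$ and all $n$ above a bound independent of $K$. For the finitely many $K<K_0$, Theorem~\ref{thm:fair} gives $\ln(1/\Lpub_K(n))\ge K\ln n-O(1)=E-O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:secret}}\label{app:secret}
\begin{proof}
Write $\kappa=\kappa(w)$. The case $K=1$ is covered by Theorem~\ref{thm:fair}, so let $K\ge2$. Then $\kappa\ge2$.

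\medskip\noindent\textbf{Lower bound on the loss.}
Suppose that the loss is at most $L$, where $0<L\le\bar wm/3$. Take $\lambda$ from Lemma~\ref{lem:dual}. Set $\delta_i=0$ if $\lambda_i\ge\bar w/(2n)$, and $\delta_i=3L/\bar w$ otherwise. In Lemma~\ref{lem:ladder} we have $\sigma\le5L/2$, so $T(u)\ge m-5L/2$.

On a face of probability $\bar w$, the good must go to a bidder $i$ with $\delta_i=0$. Otherwise individual rationality would give $T(u)\le m-3L$. Thus $x_i(u)\ge\bar w$, and $x_i$ can take at most $\kappa-1$ greater values. By (\ref{eq:psi}),
\[
5L/2\ge(1-m)\,\psi_{\kappa-1}\big(\bar w/(2n)\big)=\Theta(n^{-\kappa}).
\]

\medskip\noindent\textbf{Upper bound on the loss.}
Let $\bar w=\omega_0<\dots<\omega_{\kappa-1}=1$ be the probabilities counted by $\kappa$. Let $\eta$ be the smallest gap between consecutive ones. For each $q\ge1$, fix a set $B_q$ of faces with probability $\omega_q$. For large $n$, define the increasing markups
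\[
z_q=\left(\frac{2K}{\eta n}\right)^{\kappa-q}\qquad(q=1,\dots,\kappa).
\]
The finalists are the $K$ highest bidders, and $h$ is the next highest bid. The \emph{level} is the largest $q\in\{1,\dots,\kappa-1\}$ such that the highest bid is at least $h+(1-h)z_q$. It is zero if there is no such $q$.

At level zero, each finalist wins on one face, assigned in order of bidder number. At level $q\ge1$, the highest bidder wins on the faces in $B_q$. The remaining faces go to distinct other finalists, again in order of bidder number.

Fix $v_{-i}$ and raise $v_i$. Until $i$ becomes a finalist, he wins with probability zero. From then on, the set of finalists and $h$ are fixed. While he is not the highest bidder, his winning probability is a constant no greater than $\bar w$. If he becomes the highest bidder at level zero, the level was zero before, and his probability is unchanged. As the highest bidder at level $q\ge1$, he wins with probability $\omega_q>\bar w$. Hence $x_i$ is nondecreasing. The payments (\ref{eq:myerson}) with $t_i(0,v_{-i})=0$ make the mechanism truthful. They can be written as
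\[
t_i(v)=\int_0^{v_i}\left[x_i(v)-x_i(y,v_{-i})\right]dy .
\]

A finalist who bid below $h$ would never win, so $t_i\ge hx_i$. The good is always sold, so $T\ge h$. At level $q\ge1$, the highest bidder's probability would be at most $\omega_{q-1}$ at any bid below $h+(1-h)z_q$. He therefore pays at least $hx_i+(1-h)\eta z_q$.

Let $h<1$, and put $\ell=2Kz_1/n$, which is at most $1$ for large $n$. Take equal weights. At level $q\ge0$, the right side of (\ref{eq:normalized}) is at most $2Kz_{q+1}/n$. This equals $\ell$ when $q=0$, and equals $\eta z_q\le G$ when $q\ge1$. So (\ref{eq:normalized}) holds, and the loss is at most $\ell=O(n^{-\kappa})$.

\medskip\noindent\textbf{The largest exponent.}
The empty set and the $K$ singletons together contribute exactly one value to the count, namely $\bar w$. Hence $\kappa\le2^K-K$. Equality holds if all sets of faces have distinct probabilities and any two faces together outweigh any single face. A generic die close to the fair one has both properties.
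\end{proof}

\subsection{Undominated strategies}\label{app:undominated}

Each mechanism we have constructed has $t_i(0,v_{-i})=0$ and the following property. For every bidder $i$ and every $b\in(0,1)$, there is $v_{-i}$ against which $x_i$ is zero at bids below $b$ and positive at bids above $b$. Given a value and a different bid, choose $b$ strictly between them. By (\ref{eq:myerson}), the truthful bid does strictly better against this $v_{-i}$, and it never does worse. So truth-telling is the only undominated strategy.

For all but the tiered mechanism, the property follows by letting every opponent bid $b$. For the tiered mechanism, let the other tiers bid zero and let the rest of $i$'s tier bid $b$. If $i$ bids above $b$, he is a finalist, $h=b$, and his tier is $H$. Choose a finalist of that tier with another color, and raise that finalist's bid to $b+(1-b)\tau$. Both labels are available, so we can choose him so that the fallback rule selects $i$ on the face of $i$'s color. No one else is eligible on that face, and $i$ wins. Against the same opposing bids, $i$ is not a finalist if he bids below $b$.

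\end{document}
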